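# A high-frequency trek rule for the coherence in nets of noisy threshold neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-frequency behaviour of the cross-spectrum, smoothed with a fixed lag window, of two neurons in a finite stationary net of integrate-and-fire or Hodgkin–Huxley type neurons. We assume independent white current noise, smooth bounded coefficients, and synaptic currents which all rise like $t^m$. The coupling may be arbitrarily strong, and inhibition, feedback and unrecorded neurons are allowed.

Suppose that the shortest chains or common input pathways between the two neurons have $d$ synapses. Under a condition on the delays, the cross-spectrum is to leading order an explicit sum over these pathways. If there is only one, the coherence decays exactly like $\lambda^{-(2m+3)d}$, so its exponent counts the synapses. For $d=2$ the phase then distinguishes a chain from common input. The delay condition is void for $d=1$. It holds for $d=2$ if the delays differ by at most a factor of two, and for every $d$ in trees and in nets without delays.

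*Keywords:* Synaptic connectivity; Multivariate point processes; Partial spectral coherence; Threshold neurons; Graphical models

## 1. Introduction

Two spike trains may be correlated because of a synapse, a chain of intermediate neurons, or a common input. Most neurons of a circuit are not recorded, so one would like to tell these cases apart from the two spike trains alone. This is difficult, particularly in strongly recurrent nets (Das and Fiete, 2020).

Dahlhaus et al. (1997) approached the problem with a graph built from partial spectral coherences. They related it to the wiring for fully recorded, acyclic, linear Hawkes processes, and tried it on simulated Hodgkin–Huxley neurons. They left open its relation to threshold crossing models and the treatment of cycles and inhibition. They also noted that it does not separate a synapse from a connection through unrecorded neurons. The aim of this paper is to settle these questions in the high-frequency limit for threshold neurons with white current noise.

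Existing theories for such nets are expansions in the coupling. The linear response of a leaky integrate-and-fire neuron with white noise decays like $(i\lambda)^{-1/2}$ (Brunel and Hakim, 1999; Brunel et al., 2001). Ostojic et al. (2009) used linear response to compare synapses with common input. Pernice et al. (2012) and Trousdale et al. (2012) wrote linearized cross-spectra as sums over pathways, and Ocker et al. (2017) computed nonlinear corrections for intensity models.

The closest work is that of Wakhloo and Mizera (2026). They consider $K\to\infty$ neurons with synapses of order $K^{-1/2}$ in an asynchronous state, and derive a pathway expansion by cavity and diagrammatic methods. They observe that longer pathways are damped more strongly at high frequencies, and use this to infer effective monosynaptic connections. A separation of time scales is also the premise of Saccomano et al. (2024). For an intensity model, De Santis et al. (2022) identify synapses rigorously from pairs of spike trains.

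We prove a formula which needs no weak coupling, large net or asynchronous state, and which covers pathways of any length when the delays satisfy the condition of Section 2.3. The factor contributed by each synapse is the one known from linear response. All other features of the nonlinear net enter through one positive number per pathway, a joint spike density of the neurons on it. For a pathway with $d$ synapses, the main difficulty is to show that the nonlinear dynamics produce no term that decays more slowly than the product of its $d$ factors.

Section 2 presents the model, the theorem and the identification procedure. Section 3 applies them to small nets. The proof is in Appendix A.

## 2. The identification method

The method rests on the following picture. A neuron can follow a modulation of high frequency $\lambda$ only while its potential is within about $\lambda^{-1/2}$ of threshold. On this scale the noise dominates the intrinsic currents, so all neurons respond alike. A modulation therefore passes along a pathway only when every neuron on it is about to fire at the right moment.

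### 2.1. Nets of threshold neurons

The net is a directed graph on $K$ neurons, without loops at a single vertex. Neuron $A$ has a potential $V_A$ and a vector $Y_A$ of gating or adaptation variables, with

$$dV_A=\Big\{F_A(V_A,Y_A)+\sum_{B\to A}I_{AB}(V_A)s_{AB}(t)\Big\}dt+\sigma_A\,dW_A,\qquad dY_A=H_A(V_A,Y_A)\,dt. \tag{1}$$

Here $s_{AB}(t)=\sum_{\tau\in N_B}\kappa_{AB}(t-\tau-u_{AB})$, where $N_B$ is the set of spike times of $B$ and $u_{AB}\ge0$ is the delay. We also write $e$ for a synapse, and $u_e$, $\kappa_e$ and so on for its attributes.

An excitable neuron fires when $V_A$ reaches the threshold $\theta_A$ from below. It is then refractory. Given a dead time $\delta_A>0$ and a level $r_A<\theta_A$, it recovers by one of two rules.

- **Integrate-and-fire.** The potential is held at $r_A$ for the time $\delta_A$, after which the neuron is excitable. The vector $Y_A$ may jump by a constant at the spike.
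- **Hodgkin–Huxley.** Eq. (1) continues to hold. The neuron is excitable again at the first time, at least $\delta_A$ after the spike, at which $V_A\le r_A$.

We make three assumptions throughout.

**(A1)** The $W_A$ are independent Brownian motions and $\sigma_A>0$. The functions $F_A,H_A,I_{AB}$ are smooth and bounded together with all their derivatives.

**(A2)** Each $\kappa_e$ vanishes on $(-\infty,0)$ and is smooth on $[0,\infty)$, where it and its derivatives decay exponentially. For a common integer $m\ge0$ we have $\kappa_e^{(l)}(0+)=0$ for $l<m$ and $\kappa_e^{(m)}(0+)=1$. The *weight* $w_{AB}=I_{AB}(\theta_A)/\sigma_A$ of each synapse is not zero.

**(A3)** The net is stationary and adapted to a filtration $(\mathcal F_t)$ in which the $W_A$ are Brownian motions.

The usual current-based and conductance-based models satisfy (A1) after a cut-off outside an arbitrarily large range. Exponential synapses have $m=0$ and alpha functions have $m=1$. Inhibitory synapses have negative weights. A common periodic stimulus with random phase can be included in the $Y_A$. We put $w_{AB}=0$ if there is no synapse from $B$ to $A$.

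### 2.2. Spectra

Let $p_A$ be the mean rate of $A$. Let $p_{AB}(u)$ be the product density of a spike of $A$ at $t+u$ and a spike of $B$ at $t$. Product densities of all orders exist and are continuous, and they are positive for distinct neurons (Lemma 1).

Choose smooth, real, even tapers $\varphi,\psi$ of compact support, and form the lag window $\chi(u)=\int\varphi(t+u)\psi(t)dt$. When pathways with $d$ synapses are considered, we require $\chi=1$ on $[-du_{\max},du_{\max}]$. This holds if $\int\psi=1$ and $\varphi=1$ on a long interval. For $A\ne B$ put

$$f_{AB}(\lambda)=\frac1{2\pi}\int\chi(u)\{p_{AB}(u)-p_Ap_B\}e^{-i\lambda u}du. \tag{2}$$

For $A=B$ we add $p_A/2\pi$, so that $f_{AA}(\lambda)\to p_A/2\pi$ as $\lambda\to\infty$. These smoothed spectra are what an estimate with the fixed window $\chi$ converges to in an ergodic recording.

For a set $\mathcal C$ of further neurons and large $\lambda$, define

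$$f_{AB|\mathcal C}=f_{AB}-f_{A\mathcal C}f_{\mathcal C\mathcal C}^{-1}f_{\mathcal CB},\qquad R_{AB|\mathcal C}=\frac{f_{AB|\mathcal C}}{(f_{AA|\mathcal C}f_{BB|\mathcal C})^{1/2}}.$$

Then $|R_{AB|\mathcal C}|^2$ is the partial coherence. For empty $\mathcal C$ it is the coherence $|R_{AB}|^2$.

### 2.3. Treks and delays

We borrow a term from linear graphical models (Sullivant et al., 2010). A *trek* $\gamma$ between $A$ and $B$ consists of two directed paths $\gamma_A,\gamma_B$ which start at the same neuron and end at $A$ and $B$ respectively. If one path is empty the trek is a chain; otherwise it represents common input. Its length is the number of synapses $|\gamma_A|+|\gamma_B|$. Its lag $u_\gamma$ is the total delay along $\gamma_A$ minus that along $\gamma_B$.

A shortest trek of length $d$ contains $d+1$ distinct neurons. We denote by $p_\gamma>0$ their product density for the following pattern: the starting neuron fires at time 0, and every other neuron fires exactly one synaptic delay after its predecessor.

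Numbers $\ell_1,\dots,\ell_K$ are called *admissible clock shifts* if

$$\ell_D-\ell_C\le u_{DC}\quad\text{for every synapse }C\to D. \tag{3}$$

**Condition $(\mathrm D_d)$ for the pair $A,B$.** Let $E$ be any set of at most $d-1$ synapses, each of which lies on a directed walk within $E$ ending at $A$ or $B$. Then there are admissible clock shifts with equality in (3) on $E$.

The condition holds in the following cases.

(a) It always holds for $d=1$.

(b) It holds for $d=2$ if no synapse is slower than a chain between the same two neurons, in particular if $u_{\max}\le2u_{\min}$. For $E=\{C\to A\}$, take for $\ell_D$ the smaller of $u_{AC}$ and the least total delay from $C$ to $D$.

(c) It holds for all $d$ if equality in (3) can be achieved on all synapses at once. This covers arbitrary nets without delays, trees with arbitrary directions and delays, and layered feedforward nets with a common delay.

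(d) It holds if $u_{\min}>0$ and every cycle of the net, with directions ignored, has at least $(d-1)(1+u_{\max}/u_{\min})$ synapses. Indeed, give each synapse the length $u_e$, and add a reversed arc of length $-u_e$ for each $e\in E$. No cycle then has negative length, which is the criterion for solving a system of difference constraints.

### 2.4. The trek rule

Put $\alpha=m+3/2$ and, for $\lambda>0$,

$$G_e(\lambda)=\sqrt2\,w_e\,(i\lambda)^{-\alpha}e^{-i\lambda u_e},\qquad (i\lambda)^{-\alpha}=\lambda^{-\alpha}e^{-i\pi\alpha/2}.$$

**Theorem.** *Assume (A1)–(A3). Let $A\neq B$ and $d\geq1$. Suppose that no trek between $A$ and $B$ is shorter than $d$ and that $(\mathrm D_d)$ holds. Then the smoothed cross-spectrum (2) satisfies, as $\lambda\to\infty$,*

$$2\pi f_{AB}(\lambda)=\sum_{\gamma}p_\gamma\prod_{e\in\gamma_A}G_e(\lambda)\prod_{e\in\gamma_B}\overline{G_e(\lambda)}+o(\lambda^{-\alpha d}), \tag{4}$$

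*where the sum is over the treks of length $d$ between $A$ and $B$.*

Linear response theory gives (4) with the product of the mean rates in place of $p_\gamma$. The theorem shows that this replacement accounts for all effects of strong coupling on the leading term.

The main term is $\lambda^{-\alpha d}$ times a trigonometric sum with frequencies $u_\gamma$. Treks with different lags therefore cannot cancel. For a single trek, the modulus and argument of (4) give the following.

**Corollary 1.** *Assume (A1)–(A3). Suppose that there is exactly one shortest trek $\gamma$, that it has $d$ synapses of which $\nu$ are inhibitory, and that $(\mathrm D_d)$ holds. Then*

$$|R_{AB}(\lambda)|^2\sim\frac{2^dp_\gamma^2\prod_{e\in\gamma}w_e^2}{p_Ap_B}\;\lambda^{-(2m+3)d}, \tag{5}$$

$$\arg f_{AB}(\lambda)=-\lambda u_\gamma-\frac{\pi\alpha}2\big(|\gamma_A|-|\gamma_B|\big)+\nu\pi+o(1)\pmod{2\pi}. \tag{6}$$

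For direct synapses, neither uniqueness nor a delay condition is needed.

**Corollary 2.** *Assume (A1)–(A3). For $A\ne B$, any set $\mathcal C$ of further neurons and any $u\ge0$,*

$$\frac{\sqrt2\,\pi}{p_{AB}(u)}\lim_{\Omega\to\infty}\frac1\Omega\int_\Omega^{2\Omega}\operatorname{Re}\big\{(i\lambda)^\alpha e^{i\lambda u}f_{AB|\mathcal C}(\lambda)\big\}d\lambda=\begin{cases}w_{AB}&\text{if }B\to A\text{ and }u=u_{AB},\\0&\text{otherwise.}\end{cases} \tag{7}$$

*Moreover, $\limsup_{\lambda\to\infty}\lambda^\alpha|R_{AB|\mathcal C}(\lambda)|>0$ if and only if a synapse joins $A$ and $B$.*

*Proof.* By the theorem with $d=1$, all cross-spectra are $O(\lambda^{-\alpha})$. Hence $f_{AB|\mathcal C}=f_{AB}+O(\lambda^{-2\alpha})$ and $f_{AA|\mathcal C}\to p_A/2\pi$. Omitting the terms of absent synapses, we get

$$\sqrt2\,\pi(i\lambda)^\alpha e^{i\lambda u}f_{AB|\mathcal C}=w_{AB}p_{AB}(u_{AB})e^{i\lambda(u-u_{AB})}+e^{i\pi\alpha}w_{BA}p_{BA}(u_{BA})e^{i\lambda(u+u_{BA})}+o(1).$$

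The second term averages to zero unless $u=u_{BA}=0$, and in that case it is purely imaginary. This gives (7). The last assertion follows from the display and from (7) applied in both directions. ∎

#### 2.4.1. Identification procedure

Suppose that $m$ is known.

1. Apply (7) to each ordered pair of recorded neurons. This gives all synapses between them, with direction, delay, sign and weight. Cycles and joint children need no separate treatment.
2. For any other pair to which Corollary 1 applies, read the length of the shortest trek from the exponent in (5).
3. Read its lag from the slope in (6). Since $2\alpha$ is odd, the intercept modulo $\pi$ gives $|\gamma_A|-|\gamma_B|$ modulo 4.

## 3. Examples

**The three classical cases.** Table 1 lists the consequences of Corollary 1 for excitatory exponential synapses. Neuron $C$ need not be recorded. The motif may lie in any net in which it is the only shortest trek and, for the last two rows, $(\mathrm D_2)$ holds.

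*Table 1. High-frequency behaviour for $m=0$.*

| Connection | Coherence | Slope of the phase | Intercept |
|---|---|---|---|
| $B\to A$ | $\lambda^{-3}$ | $-u_{AB}$ | $-3\pi/4$ |
| $B\to C\to A$ | $\lambda^{-6}$ | $-u_{AC}-u_{CB}$ | $-3\pi/2$ |
| $B\leftarrow C\to A$ | $\lambda^{-6}$ | $u_{BC}-u_{AC}$ | $0$ |

Each inhibitory synapse adds $\pi$ to the intercept and leaves the exponent unchanged. Dahlhaus et al. (1997) detected inhibition only at low frequencies. In the present model, such an asymmetry cannot come from a faster asymptotic decay.

**Conditioning on the third neuron.** For the three-neuron chain $B\to C\to A$, the cases $d=1$ and $d=2$ of (4) give

$$2\pi f_{AB|C}=\Big\{p_\gamma-\frac{p_{AC}(u_{AC})\,p_{CB}(u_{CB})}{p_C}\Big\}G_{AC}G_{CB}+o(\lambda^{-2\alpha}).$$

Partialization thus removes the leading term exactly when the spikes of $A$ and $B$ at these lags are uncorrelated given a spike of $C$. Otherwise the partial coherence has the same order as the ordinary coherence.

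For $A\to C\leftarrow B$ we obtain

$$2\pi f_{AB|C}=-p_C^{-1}p_{CA}(u_{CA})\,p_{CB}(u_{CB})\,\overline{G_{CA}}\,G_{CB}+o(\lambda^{-2\alpha}).$$

The parents are therefore always married in the smoothed partial spectrum. Their edge is recognized by its doubled exponent.

**A partly recorded feedback loop.** Consider the loop $1\to2\to3\to4\to1$ with positive delays, and record only 1 and 3. In a situation of this kind, Dahlhaus et al. (1997) could detect only one direction. Here

$$2\pi f_{31}=p_\gamma G_{32}G_{21}+p_{\gamma'}\overline{G_{14}G_{43}}+o(\lambda^{-2\alpha}).$$

The two lags have opposite signs. Both directions are visible, and each is seen to involve two synapses.

**A hidden tree.** Let the net be a diverging tree with arbitrary delays. Any two neurons have a unique shortest trek, so (5) gives the graph distances between all recorded neurons. These distances determine the undirected subtree which the recorded neurons span, including its unrecorded neurons (Zaretskii, 1965).

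## 4. Concluding remarks

We have shown that, under (A1)–(A3) and the delay condition, a strongly nonlinear net obeys a trek rule at high frequencies. No mixing assumption was needed.

The result has several limitations.

- It concerns smoothed spectra of a fixed net. We give no rate for the error term and no bound on the recording time. The coherence due to long pathways is very small.
- The scaling in the proof suggests that $\lambda$ must exceed the squared ratio of the drift at threshold to $\sigma_A$. If $\theta_A$ lies on the steep upstroke of an action potential, this frequency is very high, and a different law is expected below it (Fourcaud-Trocmé et al., 2003).
- The proof needs white noise and fixed delays.
- We do not know what replaces (4) when $(\mathrm D_d)$ fails.

## Appendix A

Put $X_D=(\theta_D-V_D)/\sigma_D$ while $D$ is excitable, and $X_D=\infty$ otherwise. Thus $X_D(\tau-)=0$ at a spike. On recovery, $X_D\ge L:=\min_C(\theta_C-r_C)/\sigma_C$. The dead times bound the number of spikes in any bounded interval by a constant. They also bound each right derivative $s_e^{(l)}$.

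Section A.1 describes the joint law of spikes and potentials near threshold. Sections A.2 and A.3 expand the Fourier transform of a spike train backwards through the net, one synapse at a time. Section A.4 multiplies two such expansions.

### A.1. Densities near threshold

Let $C_1,\dots,C_r$ be neurons, possibly repeated, and let $D_1,\dots,D_n$ be distinct neurons. Call $(\tau,t)\in\mathbb R^r\times\mathbb R^n$ *permitted* if $t_j\ge\tau_k$ whenever $D_j=C_k$.

**Lemma 1.** *There is a continuous function $\rho$ of permitted $(\tau,t)$ and $x\in[0,L/2]^n$ such that*

$$\mathbb E\sum 1\{\tau\in d\tau,\ X_{D_j}(t_j)\in dx_j\text{ for all }j\}=\rho(\tau,t,x)\,d\tau\prod_j2x_j\,dx_j. \tag{8}$$

*The sum is over tuples of distinct spikes $\tau_k\in N_{C_k}$. The value $\rho(\tau,t,0)$ is the product density of spikes of the $C_k$ at $\tau_k$ and of the $D_j$ at $t_j$. It is positive if all the neurons are distinct. On the permitted set, (8) remains true when each $t_j$ is one of the $\tau_k$ plus a constant.*

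*Proof.* We combine Girsanov's theorem with Bessel bridges, as is done for a single diffusion by Ichiba and Kardaras (2011). Choose $[T_0,T_1]$ with all relevant times in $(T_0+1+\max\delta_D,\,T_1)$, and condition on $\mathcal F_{T_0}$. The constants below do not depend on this condition.

*Step 1: removing the drift.* Let $\beta_D$ be the drift of $V_D$ divided by $\sigma_D$, set to zero while $V_D$ is held. Put $\omega_D=W_D-W_D(T_0)+\int_{T_0}^{\cdot}\beta_D\,dt$. Since $\beta_D$ is bounded, the $\omega_D$ are independent Brownian motions under a measure $Q$ with

$$\frac{dP}{dQ}=\Lambda=\exp\sum_D\Big\{\int\beta_D\,d\omega_D-\tfrac12\int\beta_D^2\,dt\Big\}.$$

The potential and the spikes of $D$ are functions of $\omega_D$ alone.

Spikes, synaptic arrivals and ends of dead times divide $[T_0,T_1]$ into boundedly many intervals. On such an interval $[s,s']$ in which $V_D$ is not held, $\beta_D$ is a smooth function of $(t,v,y)$. Let $\Theta=\sigma_D^{-1}\int_{V_D(s)}^v\beta_D\,dv'$. Itô's formula gives

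$$\int_s^{s'}\beta_D\,d\omega_D=\Theta\big|_{s'-}-\int_s^{s'}\big(\partial_t\Theta+H_D\cdot\partial_y\Theta+\tfrac12\sigma_D\partial_v\beta_D\big)dt.$$

We use the right side to define $\Lambda$ for every continuous $\omega$. By (A1), $|\log\Lambda|\le M(1+\|\omega\|_\infty)$ for a constant $M$.

Call $\omega$ *regular* if it crosses at once each level whose attainment triggers a spike or a recovery, and if no Hodgkin–Huxley potential equals $r_D$ exactly at the end of a dead time. Spike and recovery times are continuous in $\omega$ at regular paths. The solutions $Y_D$ and all terms of the last display then converge when $\omega$ converges, and intervals whose length tends to zero contribute $o(1)$. Hence $\Lambda$ is continuous at regular paths.

*Step 2: one neuron under $Q$.* For $s>0$ put

$$h(s,x_0,x)=\frac{e^{-(x_0-x)^2/2s}-e^{-(x_0+x)^2/2s}}{2x\sqrt{2\pi s}},$$

and put $h=0$ for $s\le0$. At $x=0$ the limit is the Brownian first passage density. We use two classical facts about Brownian motion started at $x_0>0$ (Revuz and Yor, 1999, Chapters VI, VII and XI).

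- It avoids 0 up to time $s$ and ends in $dx$ with probability $h(s,x_0,x)\,2x\,dx$. Given this event, it is a three-dimensional Bessel bridge from $x_0$ to $x$.
- It first hits 0 in $ds$ with probability $h(s,x_0,0)\,ds$. Given this event, it is the same bridge with $x=0$.

The bridge is the norm of a three-dimensional Brownian bridge with its endpoint on the sphere of radius $x$. Its law is weakly continuous in $(s,x_0,x)$, including $x=0$. Its supremum is at most $x_0+x$ plus a variable with Gaussian tails. Moreover,

$$h(s,x_0,x)\le x_0s^{-3/2}e^{-(x_0-x)^2/2s}.$$

For an excitable period we have either $x_0\ge L\ge2x$, or the period is already running at $T_0$ and $s\ge1$. Hence $h\,e^{M'x_0}$ is bounded for every $M'$, and $h\to0$ as $s\to0$.

Now consider the events in (8) that concern one neuron $D$. They are spikes, followed by at most one observation of $X_D$, so they belong to different excitable periods. Sum over the boundedly many choices of these periods, and use the strong Markov property at their starting times. The law of $\omega_D$ on these events is then a finite measure $\mu_D(\tau,t,x)$ times the corresponding factors $d\tau_k$ and $2x_jdx_j$. Each summand of $\mu_D$ concatenates Brownian pieces and Bessel bridges, weighted by the factors $h$.

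The bounds above show that $\int e^{M'\|\omega_D\|_\infty}d\mu_D$ is bounded for every $M'$. After every hitting time the path is locally equivalent to Brownian motion, so $\mu_D$-almost every path is regular. The starting time and position of each later period are therefore almost surely continuous in the path. By induction over the pieces, $\mu_D$ is weakly continuous in $(\tau,t,x)$. It vanishes when an event follows a spike of $D$ by less than $\delta_D$, so coinciding times cause no discontinuity. By the two facts above, an observation with $x=0$ gives the same measure as a spike.

*Step 3: the whole net.* Take Wiener measure for the neurons without events. Then (8) holds with

$$\rho=\mathbb E\int\Lambda\,d\big(\textstyle\bigotimes_D\mu_D\big).$$

The function $\Lambda$ is almost everywhere continuous and uniformly integrable. So the inner integral is bounded and continuous in the parameters, and the same holds for $\rho$. Step 2 identifies $\rho(\tau,t,0)$ as the product density. If each neuron has at most one event, every $\mu_D$ is nonzero, and $\Lambda>0$ gives $\rho>0$.

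For the last assertion, test (8) with a continuous function of $x$ with compact support in $(0,L/2)^n$. Evaluated along the $X_{D_j}$, this function is continuous in the times $t_j$. Round the $t_j$ upwards to a grid, apply (8), and let the mesh tend to zero. ∎

In particular, two distinct spikes almost surely do not occur at a prescribed lag.

### A.2. Boundary layer functions

A *site* is a pair $c=(C,o)$ of a neuron and a real offset. It *fires at* $t$ if $t+o\in N_C$. It *feeds* the site $(D,o+u_{DC})$ for each synapse $C\to D$. A *cluster at $A$* is a finite set $S$ of sites which contains $(A,0)$, and in which every site reaches $(A,0)$ by feeding steps within $S$. There are finitely many clusters of each size.

We use only clusters with $|S|\le d$. Choose $|S|-1$ feeding steps which connect all sites to $(A,0)$. Condition $(\mathrm D_d)$ gives admissible shifts with

$$o=\ell_C-\ell_A\quad\text{for all }(C,o)\in S. \tag{9}$$

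In particular, the neurons of $S$ are distinct.

Let $\varepsilon=\lambda^{-1/2}$. For $c=(C,o)\in S$, each synapse $e$ onto $C$, and $l\ge0$, introduce the variables

$$z_c=X_C(t+o)/\varepsilon,\qquad y_c=Y_C(t+o),\qquad\zeta_{e,l}=\varepsilon^{2l+1}s_e^{(l)}(t+o). \tag{10}$$

From now on, $F_c$, $I_e$ and $H_c$ denote $F_C/\sigma_C$, $I_e/\sigma_C$ and $H_C$ expressed in the coordinate $x$. Thus $I_e(0)=w_e$. Between jumps, the Itô drift of $e^{-i\lambda t}U(t,z,y,\zeta)$ is $\lambda e^{-i\lambda t}\mathcal LU$, where $\mathcal L=\frac12\nabla^2-i+\mathcal P$. Here $\nabla^2$ is the Laplacian in $z$, and

$$\begin{aligned}\mathcal P={}&-\sum_c\Big\{\varepsilon F_c(\varepsilon z_c,y_c)+\sum_{e\text{ onto }c}I_e(\varepsilon z_c)\zeta_{e,0}\Big\}\partial_{z_c}+\sum_{e,l}\zeta_{e,l+1}\partial_{\zeta_{e,l}}\\&+\varepsilon^2\Big\{\partial_t+\sum_cH_c(\varepsilon z_c,y_c)\cdot\partial_{y_c}\Big\}.\end{aligned}$$

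Section A.3 justifies the use of Itô's formula at the shifted times.

Let $\mathcal A$ be the class of functions $v(t,z,y)$ with the following properties.

- They vanish for $t\notin\operatorname{supp}\varphi$ and are smooth for $z$ in the open positive orthant.
- For every $\vartheta<1$, the functions $v$, $\nabla v$ and $\nabla^2v$ are $O(e^{-\vartheta|z|})$, uniformly in $(t,y)$. The same holds for all their $(t,y)$-derivatives.

Such functions extend continuously to the faces $z_c=0$.

We work with formal power series in $\varepsilon$ and the $\zeta_{e,l}$, with coefficients in $\mathcal A$. The functions $F_c,I_e,H_c$ are replaced by their Taylor series in $\varepsilon z_c$. Give $\varepsilon$ the degree 1 and $\zeta_{e,l}$ the degree $2l+1$. There are finitely many monomials of each degree, and $\mathcal P$ raises degrees by at least one. Along (10), a monomial of degree $k$ is $O(\varepsilon^k)$.

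Let $c\notin S$. When $c$ fires, $\zeta_{e,l}$ increases by $\varepsilon^{2l+1}\kappa_e^{(l)}(0+)$, for all $l$ and all synapses $e$ along which $c$ feeds $S$. Let $\Delta_cU$ be the resulting change of $U$. The operators $\Delta_c$ commute and preserve degrees. By (A2), $\Delta_c$ is divisible by $\varepsilon^{2m+1}$, and the quotient at $\varepsilon=0$ is $\sum_e\partial/\partial\zeta_{e,m}$, summed over these synapses.

**Lemma 2.** *For the clusters with $|S|\le d$ there are series $U_S$ with $\mathcal LU_S=0$ and, for $c\in S$,*

$$U_S\big|_{z_c=0}=\begin{cases}\varphi(t)&\text{if }S=\{c\},\\ \Delta_cU_{S\setminus c}&\text{if }S\setminus c\text{ is a cluster},\\0&\text{otherwise.}\end{cases} \tag{11}$$

*They have the following properties.*

*(i) If $c\notin S$ feeds $S$, then $\Delta_cU_S=\varepsilon^{(2m+1)|S|}\{\varphi(t)\Phi_{S,c}(z)+\text{terms of positive degree}\}$.*

*(ii) Put $[\Phi]=\int\Phi(z)\prod_j2z_j\,dz_j$. If $S\cup\{c\}$ consists of the sites along a shortest directed path from the neuron of $c$ to $A$, then*

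$$[\Phi_{S,c}]=\prod_e\sqrt2\,w_e\,i^{-\alpha},$$

*where the product is over the synapses of the path.*

*Proof.* We use induction on $|S|$.

The prescribed values (11) agree where two faces $z_c=0$ and $z_{c'}=0$ meet. We claim that both restrict to $\Delta_c\Delta_{c'}U_{S\setminus\{c,c'\}}$ if $S\setminus\{c,c'\}$ is a cluster, and to zero otherwise. If $S\setminus c$ is a cluster, this follows from (11) for $S\setminus c$, since $\Delta_c\varphi=0$. If $S\setminus c$ is not a cluster but $S\setminus\{c,c'\}$ is, then $c'$ does not feed the latter, and both expressions vanish. In the remaining case both are zero by definition.

For nonempty $S_0\subset S$, let $b_{S_0}$ be the prescribed value on $\{z_c=0\text{ for all }c\in S_0\}$. By inclusion and exclusion,

$$\tilde U=\sum_{S_0}(-1)^{|S_0|+1}\exp\Big(-\sum_{c\in S_0}z_c\Big)\,b_{S_0}$$

satisfies (11). Its coefficients lie in $\mathcal A$.

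Let $\mathcal R$ extend a function oddly in each $z_c$ and convolve it with the decaying fundamental solution of $i-\frac12\nabla^2$. Since $\sqrt{2i}=1+i$, this kernel and its gradient are integrable against $e^{\vartheta|z|}$ for $\vartheta<1$. Suppose that $g$ is smooth in the open orthant, vanishes for $t\notin\operatorname{supp}\varphi$, and obeys the exponential bounds together with its $(t,y)$-derivatives. Then $\mathcal Rg$ vanishes on all faces and is smooth inside by elliptic regularity. It satisfies $\nabla^2\mathcal Rg=2(i\mathcal Rg-g)$, so it belongs to $\mathcal A$. Now set

$$U_S=\tilde U+\sum_{k\ge0}(\mathcal R\mathcal P)^k\mathcal R\mathcal L\tilde U.$$

Only finitely many terms contribute to each degree. The series solves $\mathcal LU_S=0$ and satisfies (11).

At $\varepsilon=0$, the operator $\mathcal P$ involves neither $t$ nor $y$. The induction therefore also shows that $U_S$ is divisible by $\varepsilon^{(2m+1)(|S|-1)}$, and that the quotient at $\varepsilon=0$ has the form $\varphi(t)U_S^0(z,\zeta)$. This gives (i).

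For (ii), number the sites of the path $c_0=(A,0),c_1,\dots$, and let $S_n=\{c_0,\dots,c_n\}$. Put $\Phi_0=1$ and $\Phi_{n+1}=\Phi_{S_n,c_{n+1}}$. A shortest path has no shortcuts. Hence $U_{S_n}$ vanishes on all faces except $z_n=0$, and $c_{n+1}$ feeds $S_n$ only along one synapse $e$, onto $c_n$.

In $U^0_{S_n}$, let $v$ be the term free of $\zeta$, and let $v_l$ be the coefficient of the monomial $\zeta_{e,l}$. Then $\Phi_{n+1}=v_m$, and

$$(i-\tfrac12\nabla^2)v=0,\qquad(i-\tfrac12\nabla^2)v_0=-w_e\partial_{z_n}v,\qquad(i-\tfrac12\nabla^2)v_{l+1}=v_l.$$

On the face $z_n=0$ we have $v=\Phi_n$. The $v_l$ vanish on all faces, because the boundary values do not involve synapses onto $c_n$.

Products of coordinates are harmonic and vanish on the corresponding faces. Green's formula therefore shows that $\hat v(z_n)=\int v\prod_{j<n}2z_j\,dz_j$ solves $\hat v''=2i\hat v$. Hence $\hat v=[\Phi_n]e^{-(1+i)z_n}$. The same formula gives $[\nabla^2v_l]=0$. Consequently

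$$i[v_0]=\frac{2w_e}{1+i}[\Phi_n],\qquad i[v_{l+1}]=[v_l],$$

so that $[\Phi_{n+1}]=\sqrt2\,w_e\,i^{-m-3/2}[\Phi_n]$. ∎

### A.3. Expansion of a spike train

Fix an integer $N>(2m+3)d$, and delete from each $U_S$ the terms of degree above $N+2$. Eq. (11) remains exact. By Taylor's theorem, $\lambda\mathcal LU_S=O(\varepsilon^N)$ along (10), with a deterministic constant. Lemma 2(i) becomes

$$\Delta_cU_S=\varepsilon^{(2m+1)|S|}\big\{\varphi(t)\Phi_{S,c}(z)+O(\varepsilon e^{-|z|/2})\big\}. \tag{12}$$

Let $\eta$ be a smooth cut-off with values in $[0,1]$, equal to 1 on $[0,L/4]$ and to 0 on $[L/3,\infty]$. Put $\eta_S(t)=\prod_{(D,o)\in S}\eta(X_D(t+o))$. For a site $c\notin S$ that feeds $S$, define

$$J_{S,c}=\sum_{t:\ c\text{ fires at }t}e^{-i\lambda t}\,(\eta_S\,\Delta_cU_S)(t-).$$

For $1\le a\le d$, let $J_a$ be the sum of all $J_{S,c}$ with $|S|=a$. Let

$$J_0=\sum_{t\in N_A}\varphi(t)e^{-i\lambda t}.$$

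We regard $J_0$ as $J_{S,c}$ with $S=\emptyset$, $c=(A,0)$ and $\Phi_{S,c}=1$. All these variables are bounded uniformly in $\lambda\geq1$. Primes denote the same objects built from $B$ and $\psi$.

**Lemma 3.** *Under the hypotheses of the theorem, if $a+b\le d-1$, then*

$$\mathbb E\,(J_a-J_{a+1})\overline{(J'_b-J'_{b+1})}=O(\varepsilon^N).$$

*Proof.* Take admissible shifts and a sufficiently early time $T_0$. Let $\mathcal G_t$ be generated by $\mathcal F_{T_0}$ and the increments of each $W_D$ between $T_0$ and $t+\ell_D$. On the relevant time range, the $W_D(t+\ell_D)$ are independent $\mathcal G_t$-Brownian motions.

By (3), a spike at shifted time $t$ affects no neuron before shifted time $t$. Given its input, each neuron is a causal function of its own noise, because (1) has Lipschitz coefficients and additive noise. By induction over the spikes, in order of shifted time, the state of $D$ at $t+\ell_D$ is $\mathcal G_t$-measurable. By (9), Itô's formula thus applies to

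$$\Psi_S(t)=e^{-i\lambda t}\eta_S(t)\,U_S(t,z,y,\zeta).$$

It holds up to the hitting time of a face, since $\nabla U_S$ and $\nabla^2U_S$ are bounded.

The total increment of $\Psi_S$ is zero. Its drift is $O(\varepsilon^N)$, because the terms containing derivatives of $\eta$ are exponentially small. By Lemma 1, no two of the relevant sites fire at the same $t$. The jumps are as follows.

- When $c\in S$ fires, $\Psi_S$ drops to zero from the value given by (11).
- When a feeding site $c\notin S$ fires, $\Psi_S$ jumps by a summand of $J_{S,c}$.
- Recovery causes no jump, since $\eta=0$ on both sides.

Hence

$$\sum_{c\in S}J_{S\setminus c,\,c}-\sum_{c\notin S}J_{S,c}=M_S+O(\varepsilon^N).$$

The first sum is over those $c$ for which $S\setminus c$ is a cluster or empty. The term $M_S$ is a square integrable stochastic integral with respect to the noises of the neurons in $S$. Summing over the clusters of size $a+1$ gives

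$$J_a-J_{a+1}=\sum_{|S|=a+1}M_S+O(\varepsilon^N).$$

Now let $S$ and $S'$ be clusters at $A$ and $B$ of sizes $a+1$ and $b+1$. They have no neuron in common, since otherwise there would be a trek of length at most $a+b<d$. They are connected to their roots by at most $a+b\le d-1$ synapses in total. So $(\mathrm D_d)$ provides one set of shifts that serves both clusters. In the corresponding filtration, $M_S$ and $M'_{S'}$ are integrals with respect to independent Brownian motions. Thus $\mathbb E\,M_S\overline{M'_{S'}}=0$.

The shifts may depend on the pair $S,S'$. This is harmless, because Itô's formula determines $M_S$ pathwise from the drift and the jumps. ∎

### A.4. Proof of the theorem

Put $T(a,b)=\mathbb E\,J_a\overline{J'_b}$. Since $\chi$ is smooth, the term $p_Ap_B$ in (2) is negligible, and

$$T(0,0)=\int\chi(u)p_{AB}(u)e^{-i\lambda u}du=2\pi f_{AB}(\lambda)+O(\varepsilon^N).$$

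Summing Lemma 3 over $a+b\le d-1$ gives

$$T(0,0)=\sum_{a+b=d}T(a,b)-\sum_{\substack{a+b=d+1\\a,b\ge1}}T(a,b)+O(\varepsilon^N). \tag{13}$$

Consider a term $\mathbb E\,J_{S,c}\overline{J'_{S',c'}}$ with $|S|=a$, $|S'|=b$, $c=(C,o)$ and $c'=(C',o')$. It is a sum over spikes $\tau=t+o$ of $C$ and $\tau'=t'+o'$ of $C'$. Each site of $S$ reaches $(A,0)$ in at most $a-1$ steps, and $c$ does so in at most $a$ steps. The corresponding statements hold for $S'$ and $c'$.

**The terms with $a+b=d$.** No trek is shorter than $d$. Hence $S$ and $S'$ contain $d$ distinct neurons, $C$ does not occur in $S'$, and $C'$ does not occur in $S$. If $C$ occurs in $S$, its offset there is at least $o$, by (3) and (9). The same holds for $C'$ in $S'$. All configurations are therefore permitted in Lemma 1.

Insert (12) into (8) and substitute $x=\varepsilon z$. This produces the factor

$$\varepsilon^{(2m+1)d}\,\varepsilon^{2d}=\lambda^{-\alpha d}.$$

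By dominated convergence, $\rho$ may be replaced by its value at $x=0$, uniformly over the bounded range of times. The pairs of distinct spikes thus contribute

$$\lambda^{-\alpha d}\Big\{[\Phi_{S,c}]\overline{[\Phi'_{S',c'}]}\iint e^{-i\lambda(t-t')}\varphi(t)\psi(t')\rho_0(t,t')\,dt\,dt'+o(1)\Big\},$$

where $\rho_0$ is continuous and does not depend on $\lambda$. This is $o(\lambda^{-\alpha d})$ by the Riemann–Lebesgue lemma.

There remain the pairs with $C=C'$ and $\tau=\tau'$. The routes from $c$ to $A$ and from $c'$ to $B$ then form a trek of length at most $d$, hence exactly $d$. So they are shortest paths, and they exhaust $S$ and $S'$. Conversely, each trek $\gamma$ of length $d$ arises exactly once in this way.

For these pairs $t-t'=u_\gamma$. By Lemma 1 with $r=1$ and by stationarity, the density at $x=0$ is $p_\gamma$. Their contribution is

$$\lambda^{-\alpha d}\Big\{e^{-i\lambda u_\gamma}\chi(u_\gamma)\,p_\gamma\,[\Phi_{S,c}]\overline{[\Phi'_{S',c'}]}+o(1)\Big\}.$$

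Since $\chi(u_\gamma)=1$, Lemma 2(ii) identifies this with the term of $\gamma$ in (4).

**The terms with $a+b=d+1$ and $a,b\geq1$.** Now $S$ and $S'$ contain $d+1$ distinct neurons, because $(a-1)+(b-1)<d$. We bound the summands in absolute value by (12). In this bound we may discard the factors belonging to any neuron of $S\cup S'$. We claim that discarding at most one leaves a permitted configuration.

As before, an occurrence of $C$ in $S$, or of $C'$ in $S'$, is permitted. The only possible obstacles are that $C$ occurs in $S'$ and that $C'$ occurs in $S$. If just one of them arises, discard that occurrence.

Suppose that both arise. Then $c$ needs all $a$ steps to reach $A$, since otherwise there would be a trek of length at most $(a-1)+(b-1)$. So its route passes through every site of $S$, and all neurons of $S$ are observed at times at least $\tau$. Likewise, all neurons of $S'$ are observed at times at least $\tau'$. For the pairs with $\tau\le\tau'$, the occurrence of $C$ in $S'$ is therefore permitted, and we discard that of $C'$ in $S$. For $\tau>\tau'$ we do the opposite. This proves the claim.

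At least $d$ observed neurons remain. By Lemma 1, the term is

$$O\big(\varepsilon^{(2m+1)(d+1)+2d}\big)=O\big(\varepsilon^{2m+1}\lambda^{-\alpha d}\big)=o(\lambda^{-\alpha d}).$$

Inserting both cases into (13) proves (4). ∎

## References

Brunel N, Chance FS, Fourcaud N, Abbott LF. Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Phys Rev Lett* 2001;86:2186–9.

Brunel N, Hakim V. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. *Neural Comput* 1999;11:1621–71.

Dahlhaus R, Eichler M, Sandkühler J. Identification of synaptic connections in neural ensembles by graphical models. *J Neurosci Methods* 1997;77:93–107.

Das A, Fiete IR. Systematic errors in connectivity inferred from activity in strongly recurrent networks. *Nat Neurosci* 2020;23:1286–96.

De Santis E, Galves A, Nappo G, Piccioni M. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. *Stoch Process Appl* 2022;149:224–47.

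Fourcaud-Trocmé N, Hansel D, van Vreeswijk C, Brunel N. How spike generation mechanisms determine the neuronal response to fluctuating inputs. *J Neurosci* 2003;23:11628–40.

Ichiba T, Kardaras C. Efficient estimation of one-dimensional diffusion first passage time densities via Monte Carlo simulation. *J Appl Probab* 2011;48:699–712.

Ocker GK, Josić K, Shea-Brown E, Buice MA. Linking structure and activity in nonlinear spiking networks. *PLoS Comput Biol* 2017;13:e1005583.

Ostojic S, Brunel N, Hakim V. How connectivity, background activity, and synaptic properties shape the cross-correlation between spike trains. *J Neurosci* 2009;29:10234–53.

Pernice V, Staude B, Cardanobile S, Rotter S. Recurrent interactions in spiking networks with arbitrary topology. *Phys Rev E* 2012;85:031916.

Revuz D, Yor M. *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer, 1999.

Saccomano Z, McKenzie S, Rotstein HG, Amarasingham A. A causal inference approach of monosynapses from spike trains. arXiv:2405.02786, 2024.

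Sullivant S, Talaska K, Draisma J. Trek separation for Gaussian graphical models. *Ann Stat* 2010;38:1665–85.

Trousdale J, Hu Y, Shea-Brown E, Josić K. Impact of network structure and cellular response on spike time correlations. *PLoS Comput Biol* 2012;8:e1002408.

Wakhloo AJ, Mizera S. Connectivity from activity in spiking neural networks. arXiv:2611.21592, 2026.

Zaretskii KA. Constructing a tree on the basis of a set of distances between the hanging vertices (in Russian). *Uspekhi Mat Nauk* 1965;20(6):90–2.
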